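# Averaging over the Threshold: A Short Proof of False Discovery Rate Control for AMDP in High-Dimensional Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The AMDP procedure of Ding and Zhu ranks candidate mediators by an estimated local false discovery rate and selects a threshold by counting p-values in three mirror images of the rejection region. Its main theorem is asymptotic control of the false discovery rate (FDR). We give a short, self-contained proof. Once the error of a count is integrated over the threshold, the effect of estimating the local FDR is bounded by an elementary identity, and the sampling error by one variance calculation. The proof needs no Glivenko–Cantelli theorem, no probabilities of data-dependent regions, and no case analysis of the composite null. We also make explicit three readings of the hypotheses on which the original proof relies, and show that none can be omitted.

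## 1 Introduction

A candidate mediator is active when the exposure affects it and it affects the outcome. Testing $J$ candidates gives $J$ pairs of p-values, and each null hypothesis has three components, according to which effect vanishes. Ding and Zhu [6] proposed AMDP for this problem. They showed that ranking by the local FDR is optimal (their Theorem 1) and that their data-driven threshold controls the FDR asymptotically (their Theorem 2, the main result).

Their proof belongs to a line of arguments that goes back to Storey et al. [13] and Genovese and Wasserman [7]. The closest earlier results are those of Dai et al. [4] for mirror statistics and Cao et al. [3] for estimated local FDRs. Later work on mediation also relies on Glivenko–Cantelli arguments [11, 12], and a recent analysis of mirror statistics uses exponential concentration with a sup-norm coupling [9]. The martingale method of Barber and Candès [1] was adapted to composite nulls by Deng et al. [5]. It gives finite-sample control for a different procedure, which masks the p-values and uses a larger estimate of the number of false discoveries.

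The difficulty in AMDP is that the rejection region is fitted to the same points that it counts. We remove this difficulty with the identity

$$\int_{\mathbb R}\big|\mathbb I(x\le t)-\mathbb I(y\le t)\big|\,dt=|x-y|, \tag{1}$$

which holds however $x$ and $y$ depend on the data.

The ingredients are classical. Identity (1) underlies the formula for the Wasserstein distance on the line [15]. Integrating a pointwise variance bound is standard for that distance [2]. Recovering a uniform bound by local averaging is the usual comparison of the Kolmogorov and Wasserstein distances [10]. Bounding the selected threshold below by a fixed one follows [4, 6, 13]. Our contribution is to combine these into a short proof. None of the cited results is used in the proofs.

Section 2 states the results. Appendix A compares the proofs, Appendix B discusses the assumptions, and Appendix C contains the proofs, which depend only on Section 2 and (1).

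## 2 Problem formulation

Mediator $j$ has a label $\theta_j\in\{00,01,10,11\}$, in which a zero marks a vanishing effect. It also has a pair of p-values $p_j\in[0,1]^2$, computed from a sample of size $n$. Let $\Delta_{ab}=\{j:\theta_j=ab\}$. Mediator $j$ is null unless $j\in\Delta_{11}$.

In the four-group model, the pairs $(\theta_j,p_j)$ are independent, and $p_j$ has density $f_{ab}$ given $\theta_j=ab$. The labels may be random with probabilities $\pi_{ab}$, or fixed with proportions $\pi_{ab}$. The model may depend on $n$ and $J$, and limits are taken as $n,J\to\infty$. The mixture density and the local FDR are

$$f=\sum_{a,b}\pi_{ab}f_{ab},\qquad T=\mathrm{fdr}=1-\frac{\pi_{11}f_{11}}{f},$$

with $T=1$ where $f=0$. The nominal level is $\alpha\in(0,1)$.

### 2.1 The optimal rejection region

For a region $S$ of positive probability, the global FDR is $\mathrm{gFDR}(S)=\int_S Tf\big/\int_S f$, and the power is $\int_S f_{11}$. Put $S(\zeta)=\{p:T(p)\le\zeta\}$.

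**Theorem 1.** *Suppose that, for $p\sim f$, the law of $T(p)$ has no atom in $(0,1]$, and let $m$ be its essential infimum. If $m<\alpha\le1-\pi_{11}$, there is a threshold $\zeta^\circ$ with $\mathrm{gFDR}(S(\zeta^\circ))=\alpha$. Up to sets of probability zero, $S(\zeta^\circ)$ is the unique most powerful region with $\mathrm{gFDR}\le\alpha$.*

The other levels are trivial. If $\alpha>1-\pi_{11}$, the whole square is optimal. If $\alpha\le m$, no region of positive probability meets the constraint.

### 2.2 Asymptotic FDR control

Let $\widehat T$ be any estimate of $T$ computed from the p-values, and put

$$\widehat S(\zeta)=\{p\in D:\widehat T(p)\le\zeta\},\qquad \zeta\in\mathbb R.$$

Here $D$ is a fixed Borel set within which rejections are allowed, such as $[0,1/2)^2$ or the whole square. Define four maps $\sigma_k$ and four index sets $I_k$:

| $k$ | $\sigma_k(p^{(1)},p^{(2)})$ | $I_k$ |
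|---|---|---|
| $0$ | $(p^{(1)},\,p^{(2)})$ | $\Delta_{00}\cup\Delta_{01}\cup\Delta_{10}$ |
| $01$ | $(1-p^{(1)},\,p^{(2)})$ | $\Delta_{00}\cup\Delta_{01}$ |
| $10$ | $(p^{(1)},\,1-p^{(2)})$ | $\Delta_{00}\cup\Delta_{10}$ |
| $00$ | $(1-p^{(1)},\,1-p^{(2)})$ | $\Delta_{00}$ |

The normalized counts in $\widehat S(\zeta)$ and its three mirror images are

$$R_k(\zeta)=\frac1J\#\{j:\sigma_kp_j\in\widehat S(\zeta)\},\qquad V_k(\zeta)=\frac1J\#\{j\in I_k:\sigma_kp_j\in\widehat S(\zeta)\}.$$

Thus $R_0$ counts discoveries and $V_0$ counts false discoveries. AMDP estimates $V_0$ by $\widehat V=R_{01}+R_{10}-R_{00}$. The false discovery proportion and the selected threshold are

$$\mathrm{FDP}(\zeta)=\frac{V_0(\zeta)}{R_0(\zeta)\vee J^{-1}},\qquad \zeta^\star=\sup\Big\{\zeta\in(0,1]:\frac{\widehat V(\zeta)}{R_0(\zeta)\vee J^{-1}}\le\alpha\Big\}.$$

We call the thresholds in the last set *admissible*, and take $\sup\emptyset=0$. AMDP selects the mediators with $p_j\in\widehat S(\zeta^\star)$.

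**Assumption 1.** Given its label, $p_j$ has the same law as $\sigma_kp_j$ whenever $j\in I_k$.

**Assumption 2.** The contamination of the mirror regions, $L(\zeta)=\sum_{k\in\{01,10,00\}}\{R_k(\zeta)-V_k(\zeta)\}$, tends to zero in probability at $\zeta^\star$ and at the threshold $\zeta_0$ in Theorem 2.

For $t\in\mathbb R$, define the deterministic functions

$$G_k(t)=\frac1J\sum_{j=1}^J\mathbb P\big(j\in I_k,\ p_j\in D,\ T(p_j)\le t\big).$$

**Theorem 2.** *Suppose that Assumptions 1–2 and the following conditions hold.*

*(i) For each $k$,*
$$\delta_k:=\frac1J\sum_{j\in I_k}\big|\widehat T(\sigma_kp_j)-T(\sigma_kp_j)\big|\xrightarrow{P}0.$$

*(ii) $G_0$ is continuous, uniformly in $n$ and $J$. That is, $\omega(h):=\sup_{n,J,t}\{G_0(t+h)-G_0(t)\}\to0$ as $h\downarrow0$.*

*(iii) There are constants $\beta<\alpha$, $\zeta_0\in(0,1]$ and $c>0$ such that $\mathbb P\big(\mathrm{FDP}(\zeta_0)\le\beta,\ R_0(\zeta_0)\ge c\big)\to1$.*

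*Then*

$$\mathrm{FDP}(\zeta^\star)\le\alpha+o_p(1)\qquad\text{and}\qquad\limsup_{n,J\to\infty}\mathbb E\big[\mathrm{FDP}(\zeta^\star)\big]\le\alpha.$$

**Remark 1.** These hypotheses are formulated from Appendices D.2 and E of [6], as they are used there, and are not quoted from its main text. Three points are implicit in that proof and explicit here: the mirror points in (i), the uniformity in (ii), and the constant $c$ in (iii). Appendix B locates each in the original proof and shows that the theorem is false without it. The last two follow from the original conditions when the model does not vary with $n$ and $J$ (Proposition 1).

## 3 Conclusion

The FDR guarantee of AMDP follows from three facts. The counts are monotone in the threshold, their integrated errors are small, and their population versions satisfy inclusion–exclusion. The estimator enters only through (i), so the proof applies to any consistent estimator. As in [6], consistency is a hypothesis of the theorem, and we do not revisit its verification for the beta kernel estimator.

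# Appendix

## A Comparison with the existing proof

In this section, we describe which steps of the proof in [6] are removed. Equation numbers of the form (A.x) refer to its supplement.

That proof centers each count at a probability involving the random region $\widehat S(\zeta)$, and splits the error into three suprema in (A.48). The first is handled by a boundary-strip decomposition and the Glivenko–Cantelli theorem, starting from (A.49). The second needs a separate comparison of probabilities, (A.50)–(A.51). The third uses Glivenko–Cantelli again. The argument is then invoked for the other null types and for the mirror counts. Finally, three FDP ratios are compared uniformly, and conditional expectations are bounded in (A.53)–(A.56).

Here the counts are centered at the deterministic functions $G_k$, so the second supremum never arises. Integration over the threshold replaces the first by (1) and the third by the variance of an average of indicators. One calculation covers all four counts. The last step compares numerators only, so no convergence of ratios is needed. It also covers the case in which the supremum defining $\zeta^\star$ is not attained.

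## B Discussion of the assumptions

### B.1 Relation to the original hypotheses

Assumption 1 is the symmetry assumption of [6]. Its Appendix D.2 explains Assumption 2 by the requirement that a non-null p-value exceeds $1/2$ with vanishing probability. For $D=[0,1/2)^2$, every index counted by $L$ has such a p-value. Markov's inequality then gives $L(1)\xrightarrow{P}0$, and our Assumption 2 follows because $L$ is nondecreasing. Appendix E of [6] works with $V_{01}+V_{10}-V_{00}$ in place of $\widehat V$. Our proof covers that version on replacing $L$ by zero.

Independence enters [6] through the Glivenko–Cantelli theorem. We use it only in (3). By bounded convergence, any dependence is allowed for which the averages in (3) obey the weak law of large numbers at each fixed $t$.

The original condition (i), displayed in (A.46), is

$$\frac1J\sum_{j=1}^J\big|\widehat T(p_j)-T(p_j)\big|\xrightarrow{P}0. \tag{2}$$

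Case 4 of Lemma 2 in [6] repeats the argument for the mirror counts, and so uses consistency at the points $\sigma_kp_j$ with $j\in I_k$. This is our condition (i). It is weaker than the sup-norm consistency by which [6] justifies (2).

Uniformity in (ii) is used after (A.49) and (A.51), where a strip of small fixed width must have small probability as $n,J\to\infty$. The lower bound on $R_0$ is used in (A.53) and (A.56), where errors of order $o_p(J)$ are divided by the number of discoveries.

For a fixed model, these last two points follow from the original conditions. The supplement defines the FDP as a plain ratio, so an event that bounds it includes the existence of a discovery.

**Proposition 1.** *Let the $(\theta_j,p_j)$ be i.i.d. from a model that does not depend on $n$ or $J$. Assume (2), and assume that the null distribution function of $T(p_j)$ is continuous on $(0,1]$. Suppose that for each $\beta\in(0,1)$ there is $\zeta_\beta\in(0,1]$ with $\mathbb P(R_0(\zeta_\beta)>0,\ \mathrm{FDP}(\zeta_\beta)\le\beta)\to1$. Then (ii) and (iii) hold.*

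*Proof.* The null law has no atom at zero either, since $\int_{\{T=0\}}Tf=0$. So $G_0$ is a single continuous function, constant on each side of $[0,1]$, and (ii) follows.

Take $\beta=\alpha/2$, $\zeta_0=\zeta_\beta$ and $s=\zeta_0/2$, and put $q=\mathbb P(p_1\in D,\ T(p_1)\le s)$. Given all the p-values, mediator $j$ is null with probability $T(p_j)$. If $q=0$, it follows that $\mathbb E[\mathrm{FDP}(\zeta)]\ge s\,\mathbb P(R_0(\zeta)>0)$ for every $\zeta$. At $\zeta=\zeta_{s/2}$ this gives $s/2\ge s$ in the limit, a contradiction. Hence $q>0$, and

$$R_0(\zeta_0)\ge\frac1J\#\{j:p_j\in D,\ T(p_j)\le s\}-\frac1{sJ}\sum_{j=1}^J\big|\widehat T(p_j)-T(p_j)\big|\xrightarrow{P}q.$$

Thus (iii) holds with $c=q/2$. □

### B.2 None of the three points can be omitted

Take $\alpha=0.1$, $D=[0,1/2)^2$, and i.i.d. labels with all $\pi_{ab}=1/4$. For $\gamma>0$, let

$$f_{00}=1,\quad f_{01}=2\,\mathbb I(p^{(2)}<\tfrac12),\quad f_{10}=2\,\mathbb I(p^{(1)}<\tfrac12),\quad f_{11}=4\gamma(2p^{(1)})^{\gamma-1}\,\mathbb I(p\in D).$$

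Assumption 1 holds, $L=0$, and $T=5/(5+f_{11})$ on $D$. The function $G_0$ is continuous when $\gamma\ne1$. Rejecting all of $D$ gives an FDP that tends to $5/9$.

**Scenario 1 (consistency only at the observed points).** Let $\gamma=1/2$. Set $\widehat T=T$ at $p_1,\dots,p_J$ and $\widehat T=1$ elsewhere. Then (2) and (ii) hold. So does (iii), because every $S(\zeta)$ with $0<\zeta<1$ has positive probability and global FDR below $\zeta$. Almost surely no mirror point is an observed point, so $\widehat V(\zeta)=0$ for $\zeta<1$. Hence $\zeta^\star=1$ and $\mathrm{FDP}(\zeta^\star)\xrightarrow{P}5/9$.

**Scenario 2 (continuity without uniformity).** Let $\gamma=1/n$. Set $\widehat T=1$ at the unobserved points where $T>1-\sqrt\gamma$, and $\widehat T=T$ elsewhere. Then $\sup|\widehat T-T|\le\sqrt\gamma$, so (i) holds.

Since $f_{11}\le2\gamma/p^{(1)}$, the inequality $T(p)\le1-\sqrt\gamma$ forces $p^{(1)}\le\sqrt\gamma$. The null densities are bounded, so null scores tend to one in probability and $\sup_{\zeta<1}|\widehat V(\zeta)|\xrightarrow{P}0$. A non-null point has $2p^{(1)}=U^{1/\gamma}$ with $U$ uniform, so its score tends to zero in probability. Therefore $R_0(1/2)\xrightarrow{P}1/4$ and $\mathrm{FDP}(1/2)\xrightarrow{P}0$, which gives (iii). With probability tending to one, every $\zeta\in[1/2,1)$ is admissible. Again $\mathrm{FDP}(\zeta^\star)\xrightarrow{P}5/9$.

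**Scenario 3 (no lower bound on discoveries).** Let $\gamma=2$ and $\widehat T=T$. Conditions (i) and (ii) hold. Since $T\ge5/13$, nothing is rejected at $\zeta=1/3$, and $\mathrm{FDP}(1/3)=0$.

Reflect every $p_j$ into $D$. The density $f$ is at least $5/4$ on $D$ and equals $3/4$, $3/4$ and $1/4$ on the other quadrants. So, given the reflected points, the one with the smallest score was originally in $D$ with probability at least $5/12$. In that case its score is admissible, and AMDP makes a discovery. Given the p-values, every discovery is false with probability at least $5/13$. The FDR is therefore at least $25/156>0.1$ for every $J$.

## C Proofs

### C.1 Proof of Theorem 1

This is the standard Neyman–Pearson argument for local FDR thresholds (compare [3, 8, 14]), included for completeness.

Put $C(S)=\int_S(T-\alpha)f$, so that the constraint reads $C(S)\le0$. The function $\zeta\mapsto C(S(\zeta))$ is continuous on $[\alpha,1]$. It is negative at $\alpha$, because $\alpha>m$, and equals $1-\pi_{11}-\alpha\ge0$ at $1$. It therefore vanishes at some $\zeta^\circ\in(\alpha,1]$. Write $S^\circ=S(\zeta^\circ)$.

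Let $C(S)\le0$. Multiply the identity

$$(1-\alpha)(\zeta^\circ-T)=(\zeta^\circ-\alpha)(1-T)-(1-\zeta^\circ)(T-\alpha)$$

by $(\mathbb I_{S^\circ}-\mathbb I_S)f$ and integrate. This gives

$$(1-\alpha)\int_{S^\circ\triangle S}|\zeta^\circ-T|\,f=(\zeta^\circ-\alpha)\,\pi_{11}\Big(\int_{S^\circ}f_{11}-\int_Sf_{11}\Big)+(1-\zeta^\circ)\,C(S).$$

The last term is nonpositive. The left side is positive unless $S^\circ\triangle S$ has probability zero. So $S^\circ$ is strictly more powerful than every essentially different feasible region. □

### C.2 Proof of Theorem 2

We first compare each count with its population version.

**Lemma 1.** *Under Assumption 1 and conditions (i)–(ii),*
$$e:=\max_k\sup_{\zeta\in[0,1]}|V_k(\zeta)-G_k(\zeta)|\xrightarrow{P}0.$$

*Proof of Lemma 1.* Fix $k$, and let $W_k$ be the count $V_k$ with $T$ in place of $\widehat T$. Then $W_k(t)$ is an average of $J$ independent indicators, and its mean is $G_k(t)$ by Assumption 1. Its variance is at most $1/(4J)$, so

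$$\mathbb E\int_{-1}^2|W_k(t)-G_k(t)|\,dt\le\frac{3}{2\sqrt J}. \tag{3}$$

Applying (1) to each summand gives $\int|V_k-W_k|\le\delta_k$. Hence

$$d_k:=\int_{-1}^2|V_k(t)-G_k(t)|\,dt\le\delta_k+O_p(J^{-1/2})=o_p(1).$$

Both $V_k$ and $G_k$ are nondecreasing. So for all $\zeta\in[0,1]$ and $h\in(0,1]$,

$$G_k(\zeta-h)-\frac{d_k}h\le\frac1h\int_{\zeta-h}^{\zeta}V_k\le V_k(\zeta)\le\frac1h\int_\zeta^{\zeta+h}V_k\le G_k(\zeta+h)+\frac{d_k}h.$$

Since $I_k\subseteq I_0$, the increments of $G_k$ are at most those of $G_0$. Therefore $e\le\omega(h)+\max_kd_k/h$. Let $n,J\to\infty$ and then $h\downarrow0$. □

*Proof of Theorem 2.* Put $\eta=3e+L(\zeta^\star\vee\zeta_0)$, which is $o_p(1)$ by Lemma 1 and Assumption 2. Since $I_0=I_{01}\cup I_{10}$ and $I_{00}=I_{01}\cap I_{10}$, we have $G_0=G_{01}+G_{10}-G_{00}$. As $L$ is nondecreasing, it follows that

$$|V_0(\zeta)-G_0(\zeta)|\le\eta\quad\text{and}\quad|\widehat V(\zeta)-G_0(\zeta)|\le\eta\qquad\text{for }0\le\zeta\le\zeta^\star\vee\zeta_0. \tag{4}$$

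Fix $\varepsilon\in(0,\alpha-\beta]$. By (iii), with probability tending to one,

$$V_0(\zeta_0)\le\beta R_0(\zeta_0),\qquad R_0(\zeta_0)\ge c,\qquad 2\eta\le\varepsilon c.$$

Work on this event. By (4),

$$\widehat V(\zeta_0)\le V_0(\zeta_0)+2\eta\le\alpha R_0(\zeta_0).$$

So $\zeta_0$ is admissible, which gives $\zeta^\star\ge\zeta_0$ and $R_0(\zeta^\star)\ge c$. Every admissible $\zeta\ge\zeta_0$ satisfies

$$G_0(\zeta)\le\widehat V(\zeta)+\eta\le\alpha R_0(\zeta^\star)+\eta.$$

Since $G_0$ is continuous, the same upper bound holds for $G_0(\zeta^\star)$. Using (4) once more,

$$V_0(\zeta^\star)\le\alpha R_0(\zeta^\star)+2\eta\le(\alpha+\varepsilon)R_0(\zeta^\star).$$

Thus $\mathbb P(\mathrm{FDP}(\zeta^\star)>\alpha+\varepsilon)\to0$. Because $\mathrm{FDP}\le1$, we also have $\limsup\mathbb E[\mathrm{FDP}(\zeta^\star)]\le\alpha+\varepsilon$. As $\varepsilon$ can be arbitrarily small, both claims follow. □
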